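# Global Practical Stability and Sharp Residuals in Affine Power Grid Models With Switching Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems that switch among finitely many Hurwitz affine modes and are driven by a load with values in a compact set, as in linear models of grid frequency control. For slow switching, slow loads and nearly mode-independent static gains, an explicit Ω-limit set is known to be semi-globally practically asymptotically stable. We prove a global estimate for a load-dependent version of this set. It allows arbitrary static gains, affine resets and average dwell-time switching, and it holds at every switching rate δ for which the linear part is exponentially stable. For constant loads, the least possible residual is asymptotic to α⁻¹δ ln(1/δ), where α is the slowest decay rate excited by switching, provided that one is excited. We then consider the continuous state alone, with dwell time T, constant load, no resets and distinct equilibria in ℝⁿ. Either the modes reduce to scalar systems on a common polynomial curve and the residual is zero, or the residual has exact order T^μ e^(−γT) with α ≤ γ ≤ (n+1)α. For n ≥ 2, every ratio γ/α in this range occurs. For the aggregate grid model with distinct load levels, γ = α.

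---

Protection events, inverter outages and data-center workloads change the net load of a grid in steps, and may also change its inertia and damping. Each configuration has its own equilibrium. If the changes persist, the state does not converge to a point. One must then ask which set it approaches, and how closely.

Bounded trapping regions under dwell-time conditions were constructed by Alpcan and Başar (2010), Dorothy and Chung (2016) and Makarenkov and Phung (2017). Veer and Poulakakis (2020) allowed disturbances. Della Rossa, Egidio and Jungers (2023) showed that a switched affine system is ultimately bounded at every dwell time for which its linear part is stable.

A finer description is due to Baradaran and Teel (2020). They proved that the Ω-limit set of an ideal system with a finite budget of switches is semi-globally practically asymptotically stable (SGPAS) under slow average dwell-time switching. Abdelgalil, Shenoy, Cavraro, Dall'Anese and Poveda (2025, Theorem 1) identified this set, for affine grid models under dwell time, with a union of arcs joining the equilibria. They proved that it is SGPAS as three parameters tend to zero: the switching rate, the load rate, and a mismatch between the static gains of the modes. Shenoy et al. (2026) extended the framework to index-one differential-algebraic equations, and gave a global Lyapunov bound whose residual is governed by the mismatch between equilibria.

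To our knowledge, no earlier work determines how fast the residual around the Ω-limit set vanishes. The contributions of this paper are as follows.

*(i)* We strengthen Theorem 1 of Abdelgalil et al. (2025) to a global estimate that needs no smallness of the gain mismatch. It covers average dwell time and affine resets, and its range of switching rates is the largest possible.

*(ii)* We find the asymptotics of the least residual for constant loads, including the leading constant.

*(iii)* For dwell-time switching with distinct equilibria and no resets, we find the exact order of the residual of the continuous state, without a genericity assumption. No other finite union of curves of bounded length gives a better order.

*(iv)* For the aggregate grid model, we obtain matching upper and lower bounds in both the switching rate and the load rate.

Section 1 fixes notation and Section 2 describes the model. Section 3 states and proves the main results. Section 4 applies them to the grid, and Section 5 concludes.

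## 1. Preliminaries

We write $|\cdot|$ for the Euclidean and induced norms, and $|x|_S$ for the distance from $x$ to a set $S$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system data and on the number $\delta^*$ introduced below, but not on the solution or on the parameters $\delta_1,\delta_2,\delta_3$. We write $F\asymp G$ if $cG\le F\le CG$ in the range considered.

Hybrid systems and their solutions $\xi(t,j)$ are understood as in Goebel, Sanfelice and Teel (2012). Here $t$ is ordinary time and $j$ counts jumps. We consider estimates
$$|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+\nu,\qquad\beta\in\mathcal{KL},\tag{1}$$
and call $\nu$ the *residual*. The set $\mathcal A$ is SGPAS if one function $\beta$ gives (1) for every $\nu>0$ and every bounded set of initial states, once the parameters are small enough.

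An *exponential polynomial* is a finite sum $E(s)=\sum_ip_i(s)e^{\lambda_is}$, where the $\lambda_i$ are distinct, $\operatorname{Re}\lambda_i<0$, and the $p_i$ are nonzero vector polynomials. The *rate* of the $i$-th term is $-\operatorname{Re}\lambda_i$. The rate of $E$ is the least rate of its terms, and its *degree* is the largest degree of $p_i$ among the terms of that rate. The following standard lemma is proved in the Appendix.

**Lemma 1.** *If $E\not\equiv0$ has rate $a$ and degree $k$, then $\sup_{s\ge T}|E(s)|\asymp T^ke^{-aT}$ for large $T$. If moreover $E(s)=e^{As}v$, then $|E(s)|\asymp(1+s)^ke^{-as}$ for all $s\ge0$.*

## 2. Problem Formulation

### 2.1. Power Transmission System Model

The aggregate model used by Abdelgalil et al. (2025) has state $x=(\omega,p^{\rm m},\chi)$. These are the frequency deviation, the mechanical powers and the secondary-control state. With a fixed dispatch $p^*$, mode $q$ reads
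$$\begin{aligned}M_q\dot\omega&=\mathbf 1^\top p^{\rm m}-D_q\omega-L_q-u,\\ \mathsf T\dot p^{\rm m}&=-p^{\rm m}+p^*+\zeta(\chi-\mathbf 1^\top p^*)-k_{\rm gov}\omega,\\ t_\chi\dot\chi&=-\chi+k_{\rm s}\omega+\mathbf 1^\top p^{\rm m}.\end{aligned}\tag{2}$$
Here $M_q,D_q>0$ are the inertia and damping, $L_q$ is the switching load, and $u$ is the continuously varying load. The diagonal matrix $\mathsf T$ and the number $t_\chi$ contain positive time constants. The vector $k_{\rm gov}$ collects the governor gains, $k_{\rm s}<0$, and the participation factors satisfy $\mathbf 1^\top\zeta=1$.

Until Section 4 we work with a general system
$$\dot x=A_qx+b_q+B_qu,\qquad x\in\mathbb R^n,\quad q\in\mathcal Q=\{1,\dots,l\},\quad l\ge2.$$

**Assumption 1.** Every $A_q$ is Hurwitz, and $u$ takes values in a nonempty compact set $\mathcal U$.

### 2.2. Hybrid Model

Define
$$f_q(y)=A_qy+b_q,\quad y_q^*=-A_q^{-1}b_q,\quad\Theta^q_t(y)=y_q^*+e^{A_qt}(y-y_q^*),\quad E_q=A_q^{-1}B_q.$$
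Following Abdelgalil et al. (2025), we use the coordinate $y=x+E_qu$. Fix an integer chatter bound $N\ge1$. The state $\xi=(y,q,u,\tau)$ lies in $\mathbb R^n\times\mathcal Q\times\mathcal U\times[0,N]$ and flows according to
$$\dot y=f_q(y)+E_q\dot u,\qquad\dot q=0,\qquad|\dot u|\le\delta_2,\qquad\dot\tau\in[0,\delta_1].\tag{3}$$
When $\tau\ge1$, it may jump to any mode $r\ne q$:
$$|y^+-g_{qr}(y,u)|\le\delta_3,\qquad q^+=r,\qquad u^+=u,\qquad\tau^+=\tau-1.\tag{4}$$
The resets $g_{qr}(y,u)=J_{qr}y+H_{qr}u+g^0_{qr}$ are arbitrary affine maps. An interval of length $t$ contains at most $N+\delta_1t$ jumps. For $N=1$, the timer imposes the dwell time $1/\delta_1$.

**Comment 1.** Abdelgalil et al. (2025) take $N=1$ and $g_{qr}(y,u)=y$, and their load satisfies (3) after $\delta_2$ is multiplied by a constant. They absorb the jump $(E_r-E_q)u$ of $y$ into $\delta_3$, which must then be small. The choice $g_{qr}(y,u)=y+(E_r-E_q)u$ models this jump exactly, whatever its size, with $\delta_3=0$.

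The *linear part* of (3)–(4) is $\dot e=A_qe$, $e^+=J_{qr}e$. Its transition matrix from $(t',j')$ to a later hybrid time $(t,j)$ is denoted by $\Phi(t,j;t',j')$.

**Definition 1.** A rate $\delta^*>0$ is *admissible* if there are $K_0,\lambda>0$ such that
$$|\Phi(t,j;t',j')|\le K_0e^{-\lambda(t-t'+j-j')}\tag{5}$$
for every switching sequence that the timer allows when $\delta_1=\delta^*$.

All small rates are admissible, by the argument of Hespanha and Morse (1999). Indeed, choose $k\ge1$ and $a>0$ with $|e^{A_qt}|\le ke^{-at}$ and $|J_{qr}|\le k$. Over time $t$ with $j\le N+\delta^*t$ jumps, $|\Phi|\le k^{2j+1}e^{-at}$. This gives (5) whenever $\delta^*(2\ln k+\lambda)\le a-\lambda$.

We call a solution *frozen* if $u$ is constant and $y^+=g_{qr}(y,u)$ at every jump. Frozen solutions are solutions for all $\delta_2,\delta_3\ge0$.

## 3. Main Results

Subsection 3.1 treats the full hybrid state. Subsection 3.2 treats the continuous state $y$, whose residual is much smaller.

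### 3.1. Global Practical Stability With the Least Residual

Let $\mathcal Z_0=\{(y_q^*,q,u):q\in\mathcal Q,\ u\in\mathcal U\}$, and define
$$\mathcal Z_{k+1}=\mathcal Z_k\cup\big\{(\Theta_t^r(g_{qr}(y,u)),r,u):(y,q,u)\in\mathcal Z_k,\ r\ne q,\ t\ge0\big\},$$
$$\mathcal A=\bigcup_{k=0}^N\mathcal Z_k\times[0,N-k],\qquad\mathcal Y(u)=\{y:(y,q,u)\in\mathcal Z_N\text{ for some }q\}.$$
This is the reachable-set construction of Baradaran and Teel (2020), with the load as a parameter. For $N=1$ and $g_{qr}(y,u)=y$, the set $\mathcal A$ is exactly that of Abdelgalil et al. (2025). Allowing $t=\infty$ in the recursion adds only points of $\mathcal Z_0$. By induction each $\mathcal Z_k$ is therefore compact, and so is $\mathcal A$.

Let $\mathcal R(\delta_1)$ be the set of points reached by frozen solutions that start in $\mathcal A$. Put
$$\nu(\delta_1)=\sup_{\xi\in\mathcal R(\delta_1)}|\xi|_{\mathcal A},\qquad\rho(\delta_1)=\sup_{(y,q,u,\tau)\in\mathcal R(\delta_1)}|y|_{\mathcal Y(u)}.$$
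Since $\beta(0,\cdot)=0$, no estimate (1), even a local one, has residual below $\nu(\delta_1)$. The same holds for $\rho(\delta_1)$ and estimates of $|y|_{\mathcal Y(u)}$.

Each subspace
$$V_{q,k}=\operatorname{span}\{y-y_q^*:(y,q,u)\in\mathcal Z_k\text{ for some }u\}$$
is $A_q$-invariant, because $\mathcal Z_k$ is invariant under frozen flows. If all $V_{q,N}$ are zero, then resets map equilibria to equilibria and $\nu=\rho=0$. Otherwise we call the system *nontrivial*. In that case, let $-\alpha$ be the largest real part of an eigenvalue of the restrictions $A_q|_{V_{q,N}}$. Let $m+1$ be the size of the largest Jordan block of these restrictions with that real part.

**Theorem 1.** *Let Assumption 1 hold, and let $\delta^*$ be admissible with $\lambda$ as in (5). There is $K>0$ such that, with*
$$\beta(s,\theta)=K\min\{s,(1+s)e^{-\lambda\theta}\},$$
*the following statements hold.*

*(a) For all $\delta_1\in(0,\delta^*]$ and $\delta_2,\delta_3\ge0$, every solution satisfies*
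$$|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+\nu(\delta_1)+K(\delta_2+\delta_3),$$
$$|y(t,j)|_{\mathcal Y(u(t,j))}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+\rho(\delta_1)+K(\delta_2+\delta_3).$$
*Moreover, $\rho(\delta_1)\le Ke^{-\lambda/\delta_1}$.*

*(b) If the system is nontrivial, then as $\delta_1\to0$,*
$$\nu(\delta_1)=\frac{\delta_1}{\alpha}\Big(\ln\frac1{\delta_1}+O\Big(\ln\ln\frac1{\delta_1}\Big)\Big).$$
*If also $N=1$ or $m=0$, then*
$$\nu(\delta_1)=\frac{\delta_1}{\alpha}\Big(\ln\frac1{\delta_1}+(m-1)\ln\ln\frac1{\delta_1}+O(1)\Big).$$

*(c) Conversely, let $\delta_1>0$ be arbitrary. If all frozen solutions satisfy (1) for some compact set, some $\mathcal{KL}$ function and some finite residual, then $\delta_1$ is admissible.*

By Comment 1, parts (a) and (b) contain Theorem 1 of Abdelgalil et al. (2025). Since $\delta_2$ is unrestricted, part (a) is also a practical input-to-state estimate with respect to the load rate, for the same set $\mathcal A$.

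**Remark 1.** The residuals are not transient effects. From any state, a frozen solution can fill its timer, empty it by $N$ jumps, and reach any mode $p$ with $\tau=0$ after at most one further jump. It can then raise the timer to any value and wait until $y$ is arbitrarily close to $y_p^*$. From there it can approach any given point of $\mathcal R(\delta_1)$ with the same load. Repeating this shows that every point of $\mathcal R(\delta_1)$ is an ω-limit point of a frozen solution. Thus $\nu$ and $\rho$ are also the least ultimate bounds for frozen solutions, and every compact set that is SGPAS for (3)–(4) contains $\mathcal A$.

The proof compares two solutions through the linear part, as in Della Rossa et al. (2023). The additional difficulty is that the comparison solution must start in $\mathcal A$ and obey the timer.

**Proposition 1.** *In the setting of Theorem 1(a), $K$ can be chosen with the following property. For every solution $\xi$ and every $(t,j)$ in its domain, some $\bar\xi\in\mathcal R(\delta_1)$ with the same mode and load as $\xi(t,j)$ satisfies*
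$$|\xi(t,j)-\bar\xi|\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+K(\delta_2+\delta_3).$$

**Proof.** Along a frozen solution, $y-y_q^*$ obeys the linear part with an additional bounded increment $g_{qr}(y_q^*,u)-y_r^*$ at each jump. Summing (5) over the jumps gives
$$|y-y_q^*|\le C\quad\text{along every frozen solution starting in }\mathcal Z_N\times[0,N].\tag{6}$$

Now fix $\xi$ and $(t,j)$. Put $s=|\xi(0,0)|_{\mathcal A}$ and $\bar u=u(t,j)$. Let $\bar y$ be the frozen response from a point $\bar y_0$, with load $\bar u$ and the switching sequence of $\xi$.

The difference $y-\bar y$ obeys the linear part with flow input $E_q\dot u$. At the $i$-th jump, at time $t_i$, it receives an increment of norm at most $C\delta_2(t-t_i)+\delta_3$. By (5), this increment contributes at most $K_0e^{-\lambda(t-t_i+j-i)}$ times its norm at $(t,j)$. Since $\theta e^{-\lambda\theta}\le1/\lambda$, variation of constants yields
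$$|y(t,j)-\bar y(t,j)|\le K_0e^{-\lambda(t+j)}|y(0,0)-\bar y_0|+C(\delta_2+\delta_3).\tag{7}$$

*First comparison.* Take $\bar y_0=y^*_{q(0,0)}$ and keep the timer of $\xi$. This frozen solution starts in $\mathcal A$. By (7), its endpoint is within
$$C(1+s)e^{-\lambda(t+j)}+C(\delta_2+\delta_3)$$
of $\xi(t,j)$. It remains to find a point within $C(s+\delta_2+\delta_3)$. If $s\ge1/2$, the same point works.

*Second comparison.* Let $s<1/2$, and let $(y',q',u',\tau')\in\mathcal Z_k\times[0,N-k]$ be a point of $\mathcal A$ nearest to $\xi(0,0)$. Modes are integers, so $q'=q(0,0)$.

Replay the at most $k$ resets and flows that generate $y'$, with $\bar u$ in place of $u'$. This gives $\bar y_0$ with
$$(\bar y_0,q',\bar u)\in\mathcal Z_k,\qquad|\bar y_0-y'|\le C|\bar u-u'|\le C(s+\delta_2t).$$
By (7), $|y(t,j)-\bar y(t,j)|\le C(s+\delta_2+\delta_3)$.

We still need a timer for $\bar y$. Put $\epsilon=\tau(0,0)-(N-k)$, so that $\epsilon\le s$. If $\epsilon\le0$, use the timer of $\xi$. If $\epsilon>0$, then $k\ge1$, and we use $\tau-\epsilon$. After $j'$ jumps this is at least $N-k-j'$, so it is a valid timer until jump number $N-k+1$. This settles the case $j\le N-k$.

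If $j>N-k$, that jump occurs no earlier than $(1-\epsilon)/\delta_1\ge1/(2\delta_1)$. One of the at most $N$ flow intervals before it therefore has length at least $1/(2N\delta_1)$. Prolong this interval by $\epsilon/\delta_1$, raising the timer from $\tau-\epsilon$ to $\tau$ during the added time. Then resume the switching sequence and the timer of $\xi$.

The result is a frozen solution from $\mathcal A$. By (5) and (6), $|\dot{\bar y}|\le Ce^{-\lambda/(2N\delta_1)}$ during the added time. So $\bar y$ moves by at most
$$C\epsilon\,\delta_1^{-1}e^{-\lambda/(2N\delta_1)}\le Cs.$$
By (5), its endpoint also moves by at most $Cs$. Taking the better of the two comparisons proves the claim. ∎

**Proof of Theorem 1.** The two estimates in (a) follow from Proposition 1 and the definitions of $\nu$ and $\rho$.

*Upper bounds on $\rho$ and $\nu$.* Every point of $\mathcal A$ is reached from $\mathcal Z_0\times[0,N]$ by a frozen solution with $\dot\tau=0$. Hence any $\xi=(y,q,u,\tau)\in\mathcal R(\delta_1)$ is the endpoint of a frozen solution that starts at an equilibrium. Suppose that this solution makes $j$ jumps. Let $s_i$ be the time elapsed since its $i$-th most recent jump, with $s_i=\infty$ for $i>j$. The timer gives
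$$\tau\le N-i+\delta_1s_i.\tag{8}$$

For $1\le k\le j$, obtain $y^{(k)}$ by replaying the last $k$ jumps and subsequent flows, starting from the equilibrium of the mode that precedes them. Set $y^{(0)}=y_q^*$, and $y^{(k)}=y$ for $k>j$. Then $(y^{(k)},q,u)\in\mathcal Z_k$, and (5) and (6) give
$$|y-y^{(k)}|\le Ce^{-\lambda s_{k+1}}.\tag{9}$$
By (8), $s_{N+1}\ge1/\delta_1$. Taking $k=N$ proves the bound on $\rho$.

Assume now that the system is nontrivial, and let $1\le k\le\min\{j,N\}$. After the $k$-th most recent jump, the trajectories defining $y^{(k)}$ and $y^{(k-1)}$ both stay in $\mathcal Z_N$. While mode $r$ is active, their difference therefore lies in $V_{r,N}$. On this subspace $e^{A_rt}$ has norm at most $C(1+t)^me^{-\alpha t}$. There are $k$ flow intervals of total length $s_k$, so
$$|y^{(k)}-y^{(k-1)}|\le C(1+s_k)^{Nm}e^{-\alpha s_k}.\tag{10}$$
For $k>j$ the left side is zero.

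Choose $k\in\{0,\dots,N\}$ with $\epsilon:=\tau-(N-k)\in[-\frac12,\frac12]$. By (8), $s_{k+1}\ge1/(2\delta_1)$. If $\epsilon\le0$, then $(y^{(k)},q,u,\tau)\in\mathcal A$. If $\epsilon>0$, then $k\ge1$, $\epsilon\le\delta_1s_k$, and both $(y^{(k)},q,u,N-k)$ and $(y^{(k-1)},q,u,\tau)$ belong to $\mathcal A$. With (9) and (10), this gives
$$\nu(\delta_1)\le\sup_{t\ge0}\min\{\delta_1t,\ C(1+t)^{Nm}e^{-\alpha t}\}+Ce^{-\lambda/(2\delta_1)}.\tag{11}$$

*Lower bound on $\nu$.* Choose a mode $q$ that attains $\alpha$. Let $k\ge1$ be least such that $A_q|_{V_{q,k}}$ has an eigenvalue with real part $-\alpha$. Let $\pi$ be the spectral projection of $A_q$ for all eigenvalues with that real part. It vanishes on $V_{q,k-1}$ but not on $V_{q,k}$. So there is $(y,q,u)\in\mathcal Z_k$ with $\pi(y-y_q^*)\ne0$.

Start at $(y,q,u,N-k)\in\mathcal A$ and flow with $\dot\tau=\delta_1$ for a time $t\le1/\delta_1$. We bound the distance from the endpoint to each part of $\mathcal A$.

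- Points with another mode are at distance at least $1\ge\delta_1t$.
- Points of $\mathcal Z_i\times[0,N-i]$ with $i\ge k$ are at distance at least $\delta_1t$, because of the timer.
- Points of $\mathcal Z_i\times[0,N-i]$ with $i<k$ and mode $q$ are at distance at least $|e^{A_qt}\pi(y-y_q^*)|/|\pi|\ge ce^{-\alpha t}$, by Lemma 1.

Therefore
$$\nu(\delta_1)\ge\sup_{0\le t\le1/\delta_1}\min\{\delta_1t,\ ce^{-\alpha t}\}.\tag{12}$$

If $N=1$, the third group has $y$-component $y_q^*$. Since the vectors $y-y_q^*$ span $V_{q,1}$, we can choose $(y,q,u)\in\mathcal Z_1$ so that $e^{A_qt}(y-y_q^*)$ has rate $\alpha$ and degree $m$. Then (12) holds with $c(1+t)^me^{-\alpha t}$ in place of $ce^{-\alpha t}$.

To evaluate these suprema, fix $b>0$ and an integer $i\ge0$, and put
$$t_\pm=\alpha^{-1}\big(\ln\tfrac1{\delta_1}+(i-1)\ln\ln\tfrac1{\delta_1}\pm C_1\big).$$
For a large constant $C_1$ and all small $\delta_1$, the function $b(1+t)^ie^{-\alpha t}$ exceeds $\delta_1t_-$ at $t_-$ and stays below $\delta_1t_+$ on $[t_+,\infty)$. The corresponding supremum thus lies between $\delta_1t_-$ and $\delta_1t_+$. Applying this to (11) and (12) proves (b).

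*The converse.* Suppose that (1) holds with a function $\beta'$. Compare two frozen solutions with the same switching, timer and load, starting at $y=0$ and at $y=v$ with $|v|=R$. Their difference is $\Phi(t,j;0,0)v$. Hence
$$R\,|\Phi(t,j;0,0)|\le2\beta'(R+C_2,t+j)+C_2$$
for a constant $C_2>0$ independent of $R$ and of the switching. Take $R=4C_2$. Then $\Phi$ is uniformly bounded, and $|\Phi|\le1/2$ once $t+j\ge\theta_0$, for some $\theta_0>0$. Tails of solutions are solutions. Splitting a hybrid interval into pieces of length between $\theta_0$ and $\theta_0+1$, and a shorter remainder, gives (5). ∎

**Remark 2.** For a nontrivial system, $\beta$ cannot be replaced by $K'se^{-\lambda'\theta}$ with constants independent of $\delta_1$. Start the trajectory used for (12) with timer $N-k+s$, and hold the timer constant. Its distance to $\mathcal A$ is at most $s$ initially and is still at least $s$ at time $\alpha^{-1}\ln(c/s)$. Letting $\delta_1\to0$ and then $s\to0$ rules out such a bound.

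### 3.2. The Exact Order for the Continuous State

The term $\delta_1\ln(1/\delta_1)$ arises because the timer advances while the state is still settling. We now determine the order of $\rho$, which ignores the timer.

**Assumption 2.** $N=1$, $g_{qr}(y,u)=y$, and the equilibria $y_q^*$ are pairwise distinct.

Write $T=1/\delta_1$. The set $\mathcal Y(u)$ is now independent of $u$ and equals
$$\mathcal Y=\bigcup_{p\ne q}\{\Theta_t^q(y_p^*):t\ge0\}.$$
Let $\mathcal X(T)$ be the $y$-projection of $\mathcal R(\delta_1)$. It consists of the points reached from an equilibrium, starting in its own mode, when consecutive switches are at least $T$ apart. Thus $\rho(\delta_1)=\sup_{y\in\mathcal X(T)}|y|_{\mathcal Y}$.

**Definition 2.** The modes are *scalar-reducible* if there are a curve $P(z)=c_0+c_1z+\dots+c_dz^d$, with $d\geq1$ and $c_1,\dots,c_d$ linearly independent, and numbers $a_q>0$ and $z_q\in\mathbb R$ such that
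$$f_q(P(z))=-a_q(z-z_q)P'(z)\qquad\text{for all }q\in\mathcal Q,\ z\in\mathbb R.$$

On such a curve, mode $q$ acts as the scalar system $\dot z=-a_q(z-z_q)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If the modes are scalar-reducible, then $\rho(\delta_1)=0$ for every $\delta_1>0$.*

*(b) Otherwise, there are $\mu\in\{0,\dots,n-1\}$ and $\gamma$ with*
$$\alpha\le\gamma\le(n+1)\alpha$$
*such that $\rho(1/T)\asymp T^\mu e^{-\gamma T}$ for large $T$.*

*(c) If $f_q(y_p^*)$ is not an eigenvector of $A_p$ for any $p\ne q$, then (b) applies with $(\gamma,\mu)=(\alpha,m)$.*

*(d) For large $T$ and every $\Lambda\ge1$, every union $S$ of at most $\Lambda$ curves of total length at most $\Lambda$ satisfies*
$$\sup_{y\in\mathcal X(T)}|y|_S\ge c\,\rho(1/T)/\Lambda.$$
*The constant $c$ does not depend on $S$, $\Lambda$ or $T$.*

The exceptional curves are affine images of the moment curve $(z,z^2,\dots,z^d)$. Feng and Käenmäki (2018) found the same curves in a related rigidity theorem: an analytic curve that lies in no hyperplane contains a nontrivial self-affine set only if it is of this form. Theorem 2 gives a quantitative statement of this kind for flows. A residual that decays with any exponent above $(n+1)\alpha$ is already zero.

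**Example 1.** For every $n\ge2$, every ratio $\gamma/\alpha\in[1,n+1]$ occurs. Consider the two modes
$$\text{mode 1: }\ \dot y_k=-ky_k,\qquad\text{mode 2: }\ \dot y_k=\kappa k(y_{k-1}-y_{k+1}),\qquad k=1,\dots,n,$$
where $\kappa>0$, $y_0:=1$ and $y_{n+1}:=y_n$. Their equilibria are $0$ and $\mathbf 1$. The rate $\theta$ of $\Theta_s^2(0)-\mathbf 1$ is proportional to $\kappa$, so it can be any positive number. For $\theta\ge1$ we have $\alpha=1$ and $\gamma=\min\{\theta,n+1\}$. This is verified after the proof of Theorem 2.

The proof reduces $\rho$ to the contact between an arc arriving at an equilibrium and an orbit leaving it. For $o\ne p$ and $q\ne p$, where $o=q$ is allowed, put
$$\Gamma_{pq}=\{\Theta_t^q(y_p^*):|t|\le1\},\qquad\Delta_{opq}(T)=\sup_{s\ge T}|\Theta_s^p(y_o^*)|_{\Gamma_{pq}},\qquad\Delta=\max_{o,p,q}\Delta_{opq}.$$

Since $f_q(y_p^*)\ne0$ and mode $q$ has no nonconstant periodic orbit, $\Gamma_{pq}$ is a simple analytic arc. The flow-box theorem gives $\varepsilon\in(0,1)$ and a bi-Lipschitz chart $(\sigma,h)$ from a neighborhood $W$ of $y_p^*$ onto $(-\varepsilon,\varepsilon)\times(-\varepsilon,\varepsilon)^{n-1}$. The chart sends $y_p^*$ to $0$, and in it mode $q$ reads $\dot\sigma=1$, $\dot h=0$. Fix a smaller neighborhood $W_0$ on which
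$$|\sigma(y)|<\varepsilon/4,\qquad|h(y)|\asymp|y|_{\Gamma_{pq}}.$$

**Lemma 2.** *Let $X\subset W_0$ be connected, with $y_p^*$ in its closure, and let $S$ be as in Theorem 2(d). Then*
$$\sup_{y\in X,\ t\ge0}|\Theta_t^q(y)|_S\ \ge\ \frac c\Lambda\,\sup_{y\in X}|y|_{\Gamma_{pq}}.$$

**Proof.** Let $b$ be the supremum on the right, and assume $b>0$. Some component $h_i$ maps $X$ onto an interval $I$ of length at least $cb$. Let $X'=W\cap\bigcup_{t\ge0}\Theta_t^q(X)$. The image of $X'$ under $(\sigma,h_i)$ contains the rectangle $[\varepsilon/4,\varepsilon/2]\times I$.

Let $\varrho$ be any number larger than the left side. Since $b$ is bounded, we may assume $\varrho<1$. Then $S$ is covered by at most $2\Lambda/\varrho$ balls of radius $\varrho$, and the doubled balls cover $X'$. The Lipschitz map $(\sigma,h_i)$ sends the part of each doubled ball in $W$ into a disc of area $C\varrho^2$. Comparing areas gives $cb\le C\Lambda\varrho$. ∎

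**Proposition 2.** *For large $T$, $\ c\,\Delta(T)\le\rho(1/T)\le C\,\Delta(T-1)$.*

**Proof.** For the lower bound, let $X=\{\Theta_s^p(y_o^*):s\ge T\}$. For large $T$ it lies in $W_0$, and $\Theta_t^q(X)\subset\mathcal X(T)$ for all $t\ge0$. Lemma 2 gives
$$\sup_{y\in\mathcal X(T)}|y|_S\ge c\,\Delta(T)/\Lambda.\tag{13}$$
Take $S=\mathcal Y$, which is a finite union of curves of finite length.

For the upper bound, put $b=\Delta(T-1)$. Let $T$ be so large that $|e^{A_qt}|\le1/2$ for all $q$ and all $t\ge T$. Consider a frozen solution from an equilibrium, with successive modes $q_0,q_1,\dots$ and state $y_i$ at the $i$-th jump.

We claim that $y_i$ is within $b$ of a point $\Theta_s^{q_{i-1}}(y_o^*)$ with $o\ne q_{i-1}$ and $s\in[T-1,\infty]$. For $i=1$, take $s=\infty$. If the claim holds for $i$, then by the definition of $\Delta$, the point $y_i$ is within $2b$ of $\Theta_t^{q_i}(y^*_{q_{i-1}})$ for some $|t|\le1$. The flow until the next jump lasts at least $T$, so it reduces this distance to at most $b$. This proves the claim for $i+1$.

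Thus every point of $\mathcal X(T)$ is an equilibrium or lies within $Cb$ of a point $\Theta_t^q(w)$, where $t\ge0$, $w=\Theta_s^p(y_o^*)$ and $s\in[T-1,\infty]$. For large $T$ we have $w\in W_0$ and $|h(w)|\le Cb$. Hence $w$ is within $Cb$ of $\Theta^q_{\sigma(w)}(y_p^*)$. It follows that $\Theta_t^q(w)$ is within $Cb$ of $\Theta_{t'}^q(y_p^*)$, where $t'=t+\sigma(w)$.

If $t'\ge0$, this last point belongs to $\mathcal Y$. Otherwise $\sigma(w)\le t'<0$. Along the arriving arc, $\sigma$ tends to zero. By the intermediate value theorem, some $w'=\Theta_{s'}^p(y_o^*)$ with $s'\ge s$ has $\sigma(w')=t'$. The point $w'$ belongs to $\mathcal Y$ and has $|h(w')|\le Cb$, so it is within $Cb$ of $\Theta_{t'}^q(y_p^*)$. ∎

**Proposition 3.** *(i) Fix $o,p,q$, and let $a$ be the rate of $w(s)=\Theta_s^p(y_o^*)-y_p^*$. Either $\Delta_{opq}(T)=0$ for large $T$, or $\Delta_{opq}(T)\asymp T^\mu e^{-\gamma T}$ for some $\gamma\ge a$ and $\mu\in\{0,\dots,n-1\}$. If $f_q(y_p^*)$ is not an eigenvector of $A_p$, then $\Delta_{opq}(T)\asymp|w(T)|$.*

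*(ii) If $\Delta(T)=O(e^{-\gamma'T})$ for some $\gamma'>(n+1)\alpha$, then the modes are scalar-reducible.*

**Proof.** (i) Translate so that $y_p^*=0$. Let $\eta=f_q(0)$, and let $\Pi$ be the orthogonal projection onto $\eta^\perp$. Near $0$,
$$|y|_{\Gamma_{pq}}=|\Pi y|+O(|y|^2).\tag{14}$$

Suppose first that $\eta$ is not an eigenvector of $A_p$. Then no nonzero trajectory of $\dot v=A_pv$ stays on the line $\mathbb R\eta$ over an interval. Hence $v\mapsto\max_{0\le t\le1}|\Pi e^{A_pt}v|$ is a norm. With (14) this gives $\Delta_{opq}(T)\ge c|w(T)|$ for large $T$. The reverse bound holds because $0\in\Gamma_{pq}$.

In general, let $e^{A_ps}v_0$ be the sum of the terms of $w$ of rate $a$. If $\Pi e^{A_ps}v_0\not\equiv0$, then $\Pi w$ has rate $a$. Lemma 1 and (14) then give the claim with $\gamma=a$.

It remains to treat the *tangent case* $\Pi e^{A_ps}v_0\equiv0$. Here $v_0$ is parallel to $\eta$ and $A_pv_0=-av_0$. Choose a real linear functional $\ell$ with $\ell(v_0)=1$ that vanishes on the spectral subspace of $A_p$ for real parts other than $-a$. Then $\ell(w(s))=e^{-as}$.

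Since $\ell(\eta)\ne0$, the arc $\Gamma_{pq}$ has near $0$ an analytic parametrization $G(z)=\sum_{k\ge1}c_kz^k$ with $\ell(G(z))=z$. The map $y\mapsto y-G(\ell(y))$ is locally Lipschitz and vanishes on the arc. Therefore, near $0$,
$$|y|_{\Gamma_{pq}}\asymp|y-G(\ell(y))|.\tag{15}$$
In particular,
$$|w(s)|_{\Gamma_{pq}}\asymp\Big|w(s)-\sum_{k\ge1}c_ke^{-kas}\Big|.\tag{16}$$

Collect equal exponents in (16). If all terms cancel, $\Delta_{opq}$ vanishes for large $T$. Otherwise there is a least surviving rate $\gamma\ge a$. Truncate the convergent series at an index $k$ with $ka>\gamma$. The tail is $o(e^{-\gamma s})$, and Lemma 1 applies to what remains. This proves (i).

We record one more fact about the tangent case. For a polynomial curve $P$ with $P(0)=0$, put
$$\varphi(z)=\ell(f_q(P(z))),\qquad R(z)=\varphi(z)P'(z)-f_q(P(z)).\tag{17}$$
The curve $G$ solves $G'=F(G)$, where $F=f_q/\ell(f_q)$ is analytic near $0$. Also $\varphi(0)\ne0$, and
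$$R/\varphi=(P-G)'-\big(F(P)-F(G)\big).$$
The orders of vanishing at $0$, finite or infinite, therefore satisfy
$$\operatorname{ord}R=\operatorname{ord}(P-G)-1.\tag{18}$$

(ii) Choose $o\ne p$ so that $w$ has rate $\alpha$, and translate so that $y_p^*=0$. For every $q\ne p$ we are in the tangent case, since otherwise $\Delta_{opq}(T)\ge ce^{-\alpha T}$. The vector $v_0$ and the functional $\ell$ depend only on $o$ and $p$. Write $G_q$ for the parametrization of $\Gamma_{pq}$.

*Step 1: a common polynomial curve.* By the hypothesis and Lemma 1, all terms of rate at most $(n+1)\alpha$ cancel in (16). For $k\le n+1$, the term $c_ke^{-k\alpha s}$ is therefore the spectral component of $w$ at $-k\alpha$. So $c_1,\dots,c_{n+1}$ do not depend on $q$, and
$$A_pc_k=-k\alpha c_k,\qquad c_1=v_0\ne0.$$
The nonzero vectors among them belong to distinct eigenvalues, so they are linearly independent. Hence there is $d\le n$ with $c_1,\dots,c_d\ne0$ and $c_{d+1}=0$. Put $P(z)=\sum_{k=1}^dc_kz^k$. Then
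$$G_q-P=O(z^{d+2})\quad(q\ne p),\qquad f_p(P(z))=-\alpha zP'(z).\tag{19}$$

*Step 2: every equilibrium lies on $P$.* Fix $q\ne p$, and let $\eta=f_q(0)$. The first $d+1$ derivatives of $\Theta_t^q(0)$ at $t=0$ are $\eta,A_q\eta,\dots,A_q^d\eta$. This orbit is a reparametrization of $G_q$. By (19), these $d+1$ vectors lie in the $d$-dimensional space $\operatorname{span}\{c_1,\dots,c_d\}$, so they are linearly dependent. Their span is thus $A_q$-invariant, and it contains $y_q^*=-A_q^{-1}\eta$.

Write $y_q^*=\sum_{k=1}^dt_kc_k$. Then $\Theta_s^p(y_q^*)=\sum_kt_kc_ke^{-k\alpha s}$. The identity $\ell(G_q(z))=z$ gives $\ell(c_k)=0$ for $k\ge2$, so $\ell(\Theta_s^p(y_q^*))=t_1e^{-\alpha s}$. Applying the hypothesis to $\Delta_{qpq}$, and using (15) and (19), we obtain
$$\sum_{k=1}^d(t_k-t_1^k)\,c_ke^{-k\alpha s}=o(e^{-d\alpha s}).$$
Hence $t_k=t_1^k$ for all $k\le d$. Thus $y_q^*=P(z_q)$ with $z_q=t_1$, and $z_q\ne0$ because $y_q^*\ne y_p^*$.

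*Step 3: mode $q$ preserves the curve.* Consider $\varphi$ and $R$ from (17). By (18) and (19), $R$ is divisible by $z^{d+1}$. Since $f_q(P(z_q))=0$, we also have $\varphi(z_q)=0$ and $R(z_q)=0$. So $R$ is divisible by $z^{d+1}(z-z_q)$. Every nonzero scalar component of $R$, in any basis, therefore has degree at least $d+2$.

Let $i=\deg\varphi$, so that $i\le d$, and suppose that $i\ge2$. Put $k=d-i+2\in\{2,\dots,d\}$, and extend $c_1,\dots,c_d$ to a basis. The $c_k$-component of $\varphi P'$ is $k\varphi(z)z^{k-1}$, which has degree $d+1$. That of $f_q(P)$ has degree at most $d$. So $R$ has a component of degree exactly $d+1$, a contradiction.

Hence $\deg\varphi\le1$. Then $\deg R\le d$, which forces $R=0$. Thus $f_q(P)=\varphi P'$ with $\varphi(z)=-a_q(z-z_q)$ for some real $a_q$. Differentiating at $z_q$ gives $A_qP'(z_q)=-a_qP'(z_q)$. Since $\ell(P')=1$ and $A_q$ is Hurwitz, $a_q>0$. Together with (19), this is the condition in Definition 2. ∎

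**Proof of Theorem 2.** In the scalar-reducible case, let $I=[\min_qz_q,\max_qz_q]$. This interval is invariant under all the scalar modes, so $\mathcal X(T)\subset P(I)$. The closure of an arc joining the two extreme equilibria is $P(I)$, so $P(I)\subset\mathcal Y$. This proves (a).

By Proposition 3(i), the finite maximum $\Delta$ is either eventually zero or of order $T^\mu e^{-\gamma T}$ with $\gamma\ge\alpha$. If the modes are not scalar-reducible, Proposition 3(ii) excludes the first possibility and gives $\gamma\le(n+1)\alpha$. Then $\Delta(T-1)\asymp\Delta(T)$, and Proposition 2 proves (b).

Under the hypothesis of (c), Proposition 3(i) and Lemma 1 give
$$\Delta(T)\asymp\max_{o\ne p}|e^{A_pT}(y_o^*-y_p^*)|\asymp T^me^{-\alpha T}.$$
Proposition 2 then proves (c). Part (d) is trivial in case (a). In case (b) it follows from (13) and $\rho(1/T)\asymp\Delta(T)$. ∎

**Verification of Example 1.** In mode 2, the function $\sum_k(y_k-1)^2/k$ has derivative $-2\kappa(y_n-1)^2$. If $y_n\equiv1$, the equations give successively $y_{n-1}\equiv\dots\equiv y_1\equiv1$. By LaSalle's invariance principle, $A_2$ is Hurwitz.

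We have $f_1(\mathbf 1)=-(1,2,\dots,n)$ and
$$A_2(1,2,\dots,n)=-\kappa\,(2,4,\dots,2(n-1),n).$$
So $f_1(\mathbf 1)$ is not an eigenvector of $A_2$. By Proposition 3(i), $\Delta_{121}$ has exponent $\theta$.

The arc of mode 1 is $P(e^{-s})$ with $P(z)=(z,\dots,z^n)$, and it has rate $1$. Since $f_2(0)=(\kappa,0,\dots,0)$, we are in the tangent case with $\ell(y)=y_1$. Formula (17) gives
$$\varphi(z)=\kappa(1-z^2),\qquad R(z)=\big(0,\dots,0,\ \kappa nz^n(1-z)\big).$$
By (18), $P-G$ vanishes to order $n+1$. By (16), $\Delta_{212}(T)\asymp e^{-(n+1)T}$. Proposition 2 now gives $\gamma=\min\{\theta,n+1\}$. ∎

## 4. Application to the Aggregate Grid Model

We return to (2), and set $v=(0,\zeta,1)$ and $e_1=(1,0,\dots,0)$. Direct substitution gives
$$A_qv=M_q^{-1}e_1=-B_q,\qquad y_q^*=(0,\ p^*-\zeta\mathbf 1^\top p^*,\ 0)+L_qv.$$
Thus $E_q=-v$ in every mode, and the model is exact with $g_{qr}(y,u)=y$ and $\delta_3=0$. Let $\rho(\delta_1,\delta_2)$ be the supremum of $|y|_{\mathcal Y}$ along all solutions that start in $\mathcal A$, frozen or not.

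**Corollary 1.** *Consider (2) with $N=1$ and $\delta_3=0$. Suppose that every $A_q$ is Hurwitz, the levels $L_q$ are pairwise distinct, and $\mathcal U$ is a compact interval of positive length. Then, for all sufficiently small $\delta_1>0$ and $\delta_2\ge0$,*
$$\rho(\delta_1,\delta_2)\asymp\delta_1^{-m}e^{-\alpha/\delta_1}+\delta_2.$$

**Proof.** We have $f_q(y_p^*)=M_q^{-1}(L_p-L_q)e_1$. The last entry of $A_pe_1$ is $k_{\rm s}/t_\chi\ne0$, so $e_1$ is not an eigenvector of $A_p$. By Theorem 2(c), $\rho(\delta_1)\asymp\delta_1^{-m}e^{-\alpha/\delta_1}$. Theorem 1(a) gives
$$\rho(\delta_1)\le\rho(\delta_1,\delta_2)\le\rho(\delta_1)+K\delta_2.$$

It remains to show that $\rho(\delta_1,\delta_2)\ge c\delta_2$. Fix $p\ne q$. Start at $(y_p^*,p,\min\mathcal U,1)$, and let $\dot u=\delta_2$ for one unit of time. The state traces the arc
$$X=\Big\{y_p^*-\delta_2\int_0^te^{A_ps}v\,ds:0\le t\le1\Big\}.$$
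For small $\delta_2$ this arc lies in $W_0$. Since $v$ is not parallel to $e_1$, (14) gives $\sup_{y\in X}|y|_{\Gamma_{pq}}\ge c\delta_2$. At any point of $X$, the solution may stop the load ramp and switch to $q$. Lemma 2 with $S=\mathcal Y$ finishes the proof. ∎

Consequently, as $\epsilon\to0$, keeping all these solutions within $\epsilon$ of $\mathcal Y$ requires a dwell time of at least $(1+o(1))\alpha^{-1}\ln(1/\epsilon)$ and a load rate $O(\epsilon)$. A dwell time and a load rate of these orders also suffice.

## 5. Conclusion

For Hurwitz affine modes, the explicit Ω-limit set satisfies a global practical stability estimate at exactly those switching rates for which the linear part is exponentially stable. For nontrivial systems with constant loads, its least residual is asymptotic to $\alpha^{-1}\delta_1\ln(1/\delta_1)$. Under Assumption 2, the residual of the continuous state is either zero or of exact order $T^\mu e^{-\gamma T}$, and the range $\alpha\le\gamma\le(n+1)\alpha$ is sharp for $n\ge2$. For chatter bounds $N\ge2$, general resets or coincident equilibria, we have proved only an exponential upper bound on $\rho$. Its exact order in those cases is not determined here.

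## 6. Appendix

**Proof of Lemma 1.** Write $E(s)=s^ke^{-as}(\phi(s)+o(1))$, where $\phi(s)=\sum_iv_ie^{\mathrm i\omega_is}$ has distinct real frequencies and nonzero coefficients. Boundedness of $\phi$ gives the upper bound. The mean of $|\phi|^2$ over $[T,T+L]$ tends to $\sum_i|v_i|^2$ as $L\to\infty$, uniformly in $T$. For a fixed large $L$, every such interval therefore contains a point where $|\phi|\ge c$. This gives the lower bound.

If $E(s)=e^{As}v$, its terms lie in distinct generalized eigenspaces of $A$. Hence $|E(s)|\asymp\sum_i|p_i(s)|e^{s\operatorname{Re}\lambda_i}$. This proves the second claim for large $s$, and it extends to all $s\ge0$ because $E$ never vanishes. ∎
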